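\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A\arabic{lem}}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\F}{\mathcal{F}_{L_1,L_2}}
\newcommand{\B}[1]{\mathcal{B}_{\mathrm{#1}}}
\newcommand{\Om}[1]{\Omega_{\mathrm{pid}}^{\mathrm{#1}}}

\title{Exact PID Gain Regions for Second-Order MIMO Systems with Conservative Position Forces and Symmetric or Nonsymmetric Input Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}\quad
We study global regulation, by a PID controller with scalar gains, of uncertain systems $\ddot p=f(p,\dot p)+g(u)$ in dimension $n\ge2$. The position force $f(\cdot,0)$ is conservative, the symmetric part of the position Jacobian has a known nonnegative upper bound, and the velocity Jacobian has a known norm bound. For a scalar input gain, Xiang and Zhao gave a sufficient and a necessary gain region, with a gap between them. We determine the exact region for an unknown input matrix about which we know only a positive lower bound on its symmetric part. The same region is exact for $C^1$, globally Lipschitz input maps whose Jacobians obey that lower bound. It is given by the condition that all linear plants in the class be regulated, together with the inequality $k_p^2\ge4k_ik_d$. Linear plants do not detect this inequality, but for every positive gain triple that violates it we construct a smooth planar plant that is not regulated. We also determine the exact region for scalar and for symmetric input gains, which closes the original gap.

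\section{Introduction}

PID control is the standard feedback law of industrial practice, and it is usually tuned from experiments or from a linear model \citep{ZN,AH}. For a nonlinear and uncertain plant, a linear model does not by itself tell us which gains work from every initial state. \citet{ZG17} gave explicit gain regions with this property for second-order systems with bounded partial derivatives, and \citet{ZG22} gave sufficient regions for non-affine multi-input multi-output (MIMO) systems.

Our starting point is the work of \citet{XZ} on the MIMO system $\ddot p=f(p,\dot p)+bu$. There $b$ is an unknown positive scalar, the position force is conservative and may be arbitrarily stiff, and the velocity Jacobian is bounded in norm. Their main theorem places the set of globally regulating gains between two explicit regions. They show that the outer region is exact on a subclass that is affine in the velocity and has a Hessian damping matrix.

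Several sharper results have appeared since. In the scalar case, \citet{Yao} narrowed the gap, and \citet{ZZG} closed it, even for non-affine plants. The latter paper also proves that the outer region is exact in every dimension when both state Jacobians are symmetric and the input matrix is constant and symmetric. \citet{Zhao26} found the exact region for uniform exponential regulation of non-affine systems with $n\ge2$. His input Jacobian may be nonsymmetric, but the position Jacobian must have a known norm bound, which excludes arbitrarily stiff plants. In all of these exact results, the region is determined by the linear members of the class.

These results leave two questions open. They do not give the exact region for the class of Xiang and Zhao when $n\ge2$. They also do not say whether any PID gains regulate that class once the input channels are coupled in an unknown, nonsymmetric way. We answer both questions for $n\ge2$ and nonnegative Jacobian bounds, and we make three contributions. First, we find the exact region for nonsymmetric input matrices whose symmetric part has a known positive lower bound, and show that it remains exact for strongly monotone, globally Lipschitz $C^1$ actuators. Second, we show that this region is strictly smaller than the one allowed by linear plants. The additional requirement is precisely that the zeros of the controller be real. Third, we find the exact region for scalar and symmetric input gains.

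Section~2 formulates the problem, Section~3 states the results, and Section~4 proves them. Section~5 lists some open questions, and Appendix~A contains four technical lemmas.

\section{Problem Formulation}

\subsection{Notation}

We write $|x|$ for the Euclidean norm, $\|M\|$ for the induced matrix norm, $M^{\sym}=(M+M^\top)/2$, and $a_+=\max\{a,0\}$. The symbols $\preceq$ and $\succeq$ refer to the semidefinite order. The inner product and norm of $L^2(\R,\R^n)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$, and $\hat h(\omega)=(2\pi)^{-1/2}\int h(t)e^{-\ii\omega t}\dd t$. Finally,
\[
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\]

\subsection{The control system}

With position $x_1=p\in\R^n$, velocity $x_2=\dot p$ and a constant setpoint $y^*\in\R^n$, the closed loop is
\begin{equation}\label{eq:cl}
\begin{cases}
\dot x_1=x_2,\qquad \dot x_2=f(x_1,x_2)+g(u),\\[1mm]
u(t)=k_pe(t)+k_i\int_0^te(s)\dd s+k_d\dot e(t),\qquad e=y^*-x_1,
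\end{cases}
\end{equation}
where $k_p,k_i,k_d\in\R$. Both $f$ and the input map $g$ are unknown. We say that the gains \emph{regulate} a family of pairs $(f,g)$ if, for every pair in the family, every $y^*$ and every $x_1(0),x_2(0)$, the solution exists on $[0,\infty)$ and satisfies $x_1(t)\to y^*$ and $x_2(t)\to0$.

For a known constant $\underline b>0$, we consider four increasing classes of input maps:
\begin{align*}
\B{sc}&=\{u\mapsto bu:\ b\ge\underline b\},\\
\B{sym}&=\{u\mapsto Bu:\ B=B^\top\succeq\underline bI\},\\
\B{mat}&=\{u\mapsto Bu:\ B^{\sym}\succeq\underline bI\},\\
\B{nl}&=\big\{g\in C^1(\R^n,\R^n):\ (\tfrac{\partial g}{\partial u})^{\sym}\succeq\underline bI\text{ on }\R^n,\ \ \sup\nolimits_u\|\tfrac{\partial g}{\partial u}\|<\infty\big\}.
\end{align*}
The supremum in the last line may depend on $g$ and is not known to the designer.

\section{The Main Results}

Throughout, $L_1\ge0$ and $L_2\ge0$. As in \citet{XZ}, $\F$ is the class of all $f\in C^1(\R^n\times\R^n,\R^n)$ such that, for all $x_1,x_2$,
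\begin{equation}\label{eq:class}
\big(\tfrac{\partial f}{\partial x_1}\big)^{\sym}\preceq L_1I,\qquad
\big\|\tfrac{\partial f}{\partial x_2}\big\|\le L_2,\qquad
\tfrac{\partial f}{\partial x_1}(x_1,0)\ \text{is symmetric}.
\end{equation}
Their Theorem~1 concerns the family $\F\times\B{sc}$. It states that $\underline b(k_p,k_i,k_d)\in\Om{(1)}$ is sufficient for regulation and that $\underline b(k_p,k_i,k_d)\in\Om{(2)}$ is necessary, where
\begin{align*}
\Om{(2)}&=\{(k_p,k_i,k_d):\ k_p>L_1,\ k_d>L_2,\ 0<k_i<(k_p-L_1)(k_d-L_2)\},\\
\Om{(1)}&=\big\{(k_p,k_i,k_d)\in\Om{(2)}:\ (k_p-L_1)(k_d-L_2)>k_i+2L_2\sqrt{k_i(k_d+L_2)}\big\}.
\end{align*}

We begin with the two largest input classes. For a positive gain triple and $\tau\ge0$, let
\[
P(\tau)=(k_d-k_i\tau)^2+k_p^2\tau,\qquad
\Theta(\tau)=P(\tau)-L_2\sqrt{P(\tau)}-k_p(1+L_1\tau),
\]
and define
\begin{align*}
\Om{lin}&=\{(k_p,k_i,k_d)\in(0,\infty)^3:\ \Theta(\tau)>0\text{ for all }\tau>0\},\\
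\Om{mat}&=\{(k_p,k_i,k_d)\in\Om{lin}:\ k_p^2\ge4k_ik_d\}.
\end{align*}

\begin{thm}\label{thm:mat}
Let $n\ge2$ and $L_1,L_2\ge0$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] The gains regulate $\F\times\B{nl}$.
\item[(b)] The gains regulate $\F\times\B{mat}$.
\item[(c)] $(\underline bk_p,\underline bk_i,\underline bk_d)\in\Om{mat}$.
\end{enumerate}
When they hold, the equilibrium of each closed loop, including the integrator state, is globally asymptotically stable and locally exponentially stable. If (c) holds and $k_p<k_d(\underline bk_d-L_2)$, this conclusion also holds without the requirement $\sup_u\|\partial g/\partial u\|<\infty$.
\end{thm}

The region takes a simple form once the proportional gain dominates $L_1$.

\begin{cor}\label{cor:simple}
Let $n\ge2$, $k_p,k_i,k_d>0$ and $\underline bk_p\ge4L_1$. The gains regulate $\F\times\B{nl}$ if and only if
\[
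2\sqrt{k_ik_d}\ \le\ k_p\ \le\ k_d(\underline bk_d-L_2).
\]
\end{cor}

\begin{rem}
The inequality $k_p^2\ge4k_ik_d$ says that $k_ds^2+k_ps+k_i$ has real zeros. In terms of $T_i=k_p/k_i$ and $T_d=k_d/k_p$ it reads $T_i\ge4T_d$. This is the familiar condition for a PID controller to have a series realization \citep{AH}, and the ratio $T_i=4T_d$ of \citet{ZN} lies exactly on its boundary.
\end{rem}

The next result separates the roles of the two conditions that define $\Om{mat}$.

\begin{prop}\label{prop:gap}
(i) Let $n\ge2$. The gains regulate all pairs $(f,g)\in\F\times\B{mat}$ with $f$ affine if and only if $(\underline bk_p,\underline bk_i,\underline bk_d)\in\Om{lin}$.

(ii) Let $n=2$, $k_p,k_i,k_d>0$ and $k_p^2<4k_ik_d$. Put
\[
q=\exp\Big(-\frac{\pi k_p}{\sqrt{4k_ik_d-k_p^2}}\Big),\qquad
c_0=\frac1{1+q^2}\begin{bmatrix}q^2-1\\(1+q)^2\end{bmatrix},\qquad B_N=NI+N^2J,
\]
and, with $\tanh$ acting on each coordinate,
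\[
f_N(x_1,x_2)=-N^2\tanh(Nx_1)+B_NJc_0,\qquad g_N(u)=B_Nu .
\]
For every sufficiently large integer $N$, we have $(f_N,g_N)\in\mathcal F_{0,0}\times\B{mat}$, and the solution of \eqref{eq:cl} with $y^*=x_1(0)=x_2(0)=0$ is bounded but does not satisfy $x_1(t)\to0$.
\end{prop}

\begin{rem}
The condition $\Theta>0$ is the analogue, for a one-sided stiffness bound, of the frequency inequality in Proposition~2 of \citet{Zhao26}. In his class the linear condition is also sufficient for the nonlinear plants. Here it is not. For example, with $L_1=L_2=0$, the triple $(k_p,k_i,k_d)=(3,1,3)$ has $\Theta(\tau)=6+3\tau+\tau^2$, so it lies in $\Om{lin}\setminus\Om{mat}$. More generally, for any positive triple, $P(\tau)/(1+\tau)^2$ has a positive lower bound, so all large multiples of the triple lie in $\Om{lin}$. If its zeros are not real, no multiple lies in $\Om{mat}$. The counterexample uses the fact that neither the stiffness nor the skew part of $B$ has a prescribed upper bound.
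\end{rem}

We now return to the original input class. For $k_i>0$ and $k_d>L_2$, put $\omega_\varphi=\sqrt{k_i/(k_d-L_2\cos\varphi)}$, and define
\[
\Om{sym}=\Big\{(k_p,k_i,k_d):\ k_i>0,\ k_d>L_2,\ \
k_p-L_1>\max_{0\le\varphi\le\pi/2}\big(\omega_\varphi^2+L_2\omega_\varphi\sin\varphi\big)\Big\}.
\]

\begin{thm}\label{thm:sym}
Let $n\ge2$ and $L_1,L_2\ge0$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] The gains regulate $\F\times\B{sym}$.
\item[(b)] The gains regulate $\F\times\B{sc}$.
\item[(c)] $(\underline bk_p,\underline bk_i,\underline bk_d)\in\Om{sym}$.
\end{enumerate}
When they hold, the equilibrium of each closed loop is globally asymptotically stable and locally exponentially stable.
\end{thm}

\begin{rem}
If $L_2>0$, then $\Om{(1)}\subsetneq\Om{sym}\subsetneq\Om{(2)}$, so both halves of the theorem of Xiang and Zhao are sharpened for $n\ge2$. Indeed, the value at $\varphi=0$ of the maximized function gives $\Om{(2)}$, and its derivative there is $L_2\omega_0>0$. On the other hand, $\omega_\varphi\le\omega_0$, so a triple in $\Om{(2)}$ belongs to $\Om{sym}$ as soon as
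\[
(k_p-L_1)(k_d-L_2)>k_i+L_2\sqrt{k_i(k_d-L_2)} .
\]
This margin is less than half of the one in $\Om{(1)}$.
\end{rem}

\begin{rem}
Our sufficiency proofs also apply when $n=1$, but necessity uses two coordinates. For $n=1$ and $L_1,L_2>0$, Theorem~2.3 of \citet{ZZG} shows that $\Om{(2)}$ is the exact region for all four input classes.
\end{rem}

\section{Proofs of the main results}

Sufficiency in Theorem~\ref{thm:mat} uses a noncausal multiplier of the type introduced by \citet{OShea} and \citet{ZF}; see \citet{SK} for vector nonlinearities. The particular multiplier we construct has the phase of the controller and modulus $|\omega|$. When the controller zeros are real, it is valid for the potential force and for the actuator at the same time. Theorem~\ref{thm:sym} needs only a classical Popov multiplier. We pass from integral estimates to global stability by a connectedness argument in the spirit of \citet{MR}, applied to initial states. The counterexample reduces to the dissipative outer billiard about a square, whose attracting periodic orbits were studied by \citet{DGG} and \citet{Jeong}. The facts about multipliers and billiards that we need are proved in the Appendix.

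Replacing $g$ by $g(\cdot/\underline b)$ and multiplying the gains by $\underline b$, we assume $\underline b=1$. The proof of Proposition~\ref{prop:gap}(ii) does not use this normalization.

\medskip\noindent\emph{Error coordinates.}
Let the gains be positive, let $f\in\F$, and let $g\in C^1$ satisfy $(\partial g/\partial u)^{\sym}\succeq I$. A continuous strongly monotone map of $\R^n$ is a bijection, so there is a unique $u^*$ with $g(u^*)=-f(y^*,0)$. Put
\[
x=\int_0^te(s)\dd s-\frac{u^*}{k_i},\qquad y=e,\qquad z=\dot e,\qquad v=k_ix+k_py+k_dz=u-u^* .
\]
By \eqref{eq:class}, the field $y\mapsto f(y^*-y,0)-f(y^*,0)+L_1y$ has a symmetric positive semidefinite Jacobian. It is therefore the gradient of a convex function $H\in C^2$ with $H(0)=0$ and $\nabla H(0)=0$. Define also
\[
G(v)=g(u^*+v)-g(u^*),\qquad w(y,z)=f(y^*-y,0)-f(y^*-y,-z).
\]
Then \eqref{eq:cl} becomes
\begin{equation}\label{eq:err}
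\dot x=y,\qquad\dot y=z,\qquad\dot z-L_1y+\nabla H(y)+G(v)-w(y,z)=0,
\end{equation}
where
\begin{equation}\label{eq:props}
G(0)=0,\qquad (v-v')^\top\big(G(v)-G(v')\big)\ge|v-v'|^2,\qquad |w(y,z)|\le L_2|z| .
\end{equation}
Since $w(y,0)=0$, the linearization of \eqref{eq:err} at the origin has the form
\begin{equation}\label{eq:linear}
\dot x=y,\qquad\dot y=z,\qquad\dot z-L_1y+\Phi y+Bv-Az=0,
\end{equation}
with $\Phi=\Phi^\top\succeq0$, $\|A\|\le L_2$ and $B^{\sym}\succeq I$.

A \emph{test function} is a function $x\in C^2(\R,\R^n)$ with $\ddot x$ locally Lipschitz, such that $x$ and its first three derivatives decay exponentially as $|t|\to\infty$. For a test function we write $y=\dot x$, $z=\ddot x$, $v=k_ix+k_py+k_dz$, and
\begin{equation}\label{eq:res}
d=\dot z-L_1y+\nabla H(y)+G(v)-w(y,z),\qquad Y=\big(\|y\|_2^2+\|z\|_2^2\big)^{1/2}.
\end{equation}
By Lemma~\ref{lem:cont}, the origin of \eqref{eq:err} is globally asymptotically stable if \eqref{eq:linear} is asymptotically stable and there is a constant $K$ such that
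\begin{equation}\label{eq:apriori}
Y\le K\|d\|_2\qquad\text{for every test function.}
\end{equation}

\medskip\noindent\emph{Linear test plants.}
First take $f=L_1x_1+L_2x_2+c$, $g(u)=u$ and $y^*=0$. Each coordinate of $e$ solves
\[
\dddot e+(k_d-L_2)\ddot e+(k_p-L_1)\dot e+k_ie=0,
\]
and every solution of this equation occurs for a suitable $c$ and initial state. By the Routh--Hurwitz criterion, gains that regulate these plants lie in $\Om{(2)}$. In all necessity arguments we may therefore assume that the gains are positive and that $k_d>L_2$.

Next, for $\omega\ne0$, $\phi\ge0$ and $\lambda,\beta\in\mathbb C$, put
\[
C=C(\omega)=k_p+\ii\Big(k_d\omega-\frac{k_i}{\omega}\Big),\qquad
\Delta=-\omega^2-L_1+\phi-\ii\omega\lambda+\beta C .
\]
Note that $|C|^2=\omega^2P(\omega^{-2})$. Identify the plane of the first two coordinates with $\mathbb C$. Multiplication by $\beta$ is then a real matrix with norm $|\beta|$ and symmetric part $(\operatorname{Re}\beta)I$. On this plane take
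\begin{equation}\label{eq:testplant}
f=(L_1-\phi)x_1+\lambda x_2+\frac{\beta k_i}{\ii\omega},\qquad g(u)=\beta u,
\end{equation}
and in the other coordinates take $f=0$ and $g(u)=u$. If $|\lambda|\le L_2$ and $\operatorname{Re}\beta\ge1$, this plant belongs to $\F\times\B{mat}$. If also $\Delta=0$, then $e(t)=\exp(\ii\omega t)$ is a closed-loop solution for $y^*=0$, so the plant is not regulated.

\begin{proof}[Proof of Theorem~\ref{thm:mat}]
Clearly (a) implies (b). That (b) implies (c) follows from Proposition~\ref{prop:gap}, which is proved independently below. Here we use $\mathcal F_{0,0}\subseteq\F$, and for $n>2$ we complete the plant in part (ii) by decoupled coordinates with $f=0$ and $g(u)=u$.

Assume (c), and fix $f$, $g$ and $y^*$. Constants $c,K>0$ below may depend on these data and on the gains, but not on the test function.

\emph{Step 1: the linearization.}
For $\omega>0$, $\phi\ge0$, $|\lambda|\le L_2$ and $\operatorname{Re}\beta\ge1$,
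\begin{equation}\label{eq:nozero}
\operatorname{Re}(\overline C\Delta)\ge|C|^2-k_p(\omega^2+L_1)-L_2\omega|C|=\omega^2\Theta(\omega^{-2})>0 .
\end{equation}
By Lemma~\ref{lem:lin}, system \eqref{eq:linear} is asymptotically stable. It remains to prove \eqref{eq:apriori}.

\emph{Step 2: the main estimate.}
For a test function we have $\hat v=C\hat y$. Define a real signal $\eta$ by
\begin{equation}\label{eq:eta}
\hat\eta=\frac{|\omega|}{|C|}\,\hat v=|\omega|\frac{C}{|C|}\,\hat y .
\end{equation}
Then $\|\eta\|_2=\|z\|_2$, and hence $\langle w,\eta\rangle\le L_2\|z\|_2^2$. Since $k_p^2\ge4k_ik_d$, Lemma~\ref{lem:mult} gives
\[
\langle\nabla H(y),\eta\rangle\ge0,\qquad\langle G(v),\eta\rangle\ge\langle v,\eta\rangle .
\]
Pairing \eqref{eq:res} with $\eta$ and applying Plancherel's theorem, we obtain
\begin{equation}\label{eq:main}
\|d\|_2\,Y\ \ge\ \langle\dot z-L_1y+v,\eta\rangle-L_2\|z\|_2^2=\int_\R\Lambda(\omega)|\hat y|^2\dd\omega,
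\end{equation}
where, with $\tau=\omega^{-2}$,
\[
\Lambda(\omega)=\frac{|\omega|}{|C|}\big(|C|^2-k_p(\omega^2+L_1)\big)-L_2\omega^2=\frac{\Theta(\tau)}{\tau\sqrt{P(\tau)}} .
\]
The function $\Lambda$ is continuous and positive for $\omega\neq0$, and it tends to $k_i$ as $\omega\to0$. By continuity, $\Theta(0)=k_d(k_d-L_2)-k_p\ge0$. In particular $k_d>L_2$.

If $\Theta(0)>0$, then $\Lambda(\omega)\ge c(1+\omega^2)$. Thus \eqref{eq:main} gives $cY^2\le\|d\|_2Y$, which is \eqref{eq:apriori}. No bound on $\|\partial g/\partial u\|$ has been used so far, so this also proves the last assertion of the theorem.

\emph{Step 3: the case $\Theta(0)=0$.}
Write $k_ds^2+k_ps+k_i=k_d(s+\gamma_1)(s+\gamma_2)$ with $0<\gamma_1\le\gamma_2$. Then $P(\tau)=k_d^2(1+\gamma_1^2\tau)(1+\gamma_2^2\tau)$. So $\sqrt P$ is a geometric mean of two positive affine functions, and it is concave on $[0,\infty)$. Consequently
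\begin{equation}\label{eq:convex}
\Theta(\tau)\ge\Theta(0)+\Theta'(0)\tau+k_i^2\tau^2,\qquad\tau\ge0 .
\end{equation}
Since $\Theta(0)=0$ and $\Theta>0$ on $(0,\infty)$, we have $\Theta'(0)\ge0$. Hence $\Theta(\tau)\ge k_i^2\tau^2$, and so $\Lambda(\omega)\ge c/(1+\omega^2)$. The Cauchy--Schwarz inequality and \eqref{eq:main} now give
\begin{equation}\label{eq:interp}
\|y\|_2^4\le Y^2\int_\R\frac{|\hat y|^2}{1+\omega^2}\dd\omega\le K\|d\|_2Y^3 .
\end{equation}
Next we pair \eqref{eq:res} with $z$. The terms $\langle\dot z,z\rangle$, $\langle y,z\rangle$ and $\langle\nabla H(y),z\rangle$ are integrals of derivatives, so they vanish. Let $v_0=k_ix+k_py$. By \eqref{eq:props}, integration by parts and the boundedness of the Jacobian $G'$,
\[
\langle G(v),z\rangle\ge k_d\|z\|_2^2+\langle G(v_0),z\rangle
=k_d\|z\|_2^2-\langle G'(v_0)(k_iy+k_pz),y\rangle\ge k_d\|z\|_2^2-K\|y\|_2Y .
\]
Thus $(k_d-L_2)\|z\|_2^2\le(K\|y\|_2+\|d\|_2)Y$. Since also $\|y\|_2^2\le\|y\|_2Y$, we get $Y\le K(\|y\|_2+\|d\|_2)$. By \eqref{eq:interp},
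\[
Y\le K\big(\|d\|_2^{1/4}Y^{3/4}+\|d\|_2\big),
\]
and Young's inequality yields \eqref{eq:apriori}. Lemma~\ref{lem:cont} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:simple}]
The two inequalities say that $k_p^2\ge4k_ik_d$ and $\Theta(0)\ge0$, so they are necessary. Conversely, they imply $k_d>L_2$ and
\[
\Theta'(0)=(k_p^2-2k_ik_d)\Big(1-\frac{L_2}{2k_d}\Big)-k_pL_1\ge\frac{k_p^2}4-k_pL_1\ge0 .
\]
Inequality \eqref{eq:convex} requires only that the zeros be real, and it shows that $\Theta>0$ on $(0,\infty)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
(i) If the gains lie in $\Om{lin}$, then \eqref{eq:nozero} and Lemma~\ref{lem:lin} show that every affine plant is regulated. Conversely, suppose that the gains are positive and $\Theta(\tau)\le0$ for some $\tau>0$. Choose
\[
\omega=\tau^{-1/2},\qquad\phi=0,\qquad\lambda=-\ii L_2\frac C{|C|},\qquad\beta=\frac{\omega^2+L_1+\ii\omega\lambda}{C}.
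\]
Then $\Delta=0$, $|\lambda|=L_2$ and $\operatorname{Re}\beta=1-\Theta(\tau)/P(\tau)\ge1$. So the plant \eqref{eq:testplant} is admissible and is not regulated.

(ii) The position Jacobian of $f_N$ is diagonal and negative definite, its velocity Jacobian is zero, and $B_N^{\sym}=NI$. Hence the plant is admissible for $N\ge\underline b$. Put $y=e=-x_1$ and $\xi=c_0-k_iJ\int_0^ty(s)\dd s$. The closed loop becomes
\begin{equation}\label{eq:N}
\dot\xi=-k_iJy,\qquad N^{-2}\ddot y+(J+N^{-1}I)(k_d\dot y+k_py+J\xi)+\tanh(Ny)=0,
\end{equation}
with $\xi(0)=c_0$ and $y(0)=\dot y(0)=0$. This system is globally Lipschitz, so its solution $(\xi^N,y^N)$ exists for all $t\ge0$. We compare it with the relay system
\begin{equation}\label{eq:relay}
\dot\xi=-k_iJy,\qquad k_d\dot y=-k_py+J(r-\xi),\qquad
|r_j|\le1,\quad r_j=\operatorname{sign}y_j\ \text{if }y_j\ne0,
\end{equation}
where $j=1,2$ labels coordinates. A solution of \eqref{eq:relay} is a Lipschitz pair $(\xi,y)$ that satisfies these relations almost everywhere for some measurable $r$.

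Let the closed curve $\Gamma\subset\R^4$ and the number $\delta>0$ be given by Lemma~\ref{lem:relay}. We claim that, for all large $N$,
\begin{equation}\label{eq:trap}
\operatorname{dist}\big((\xi^N(t),y^N(t)),\Gamma\big)<\delta\qquad\text{for all }t\ge0 .
\end{equation}
Suppose not. Since $(c_0,0)\in\Gamma$, for infinitely many $N$ there is a first time $t_N$ at which this distance equals $\delta$. On $[0,t_N]$ the pair $(\xi^N,y^N)$ is bounded uniformly in $N$. As $J$ is skew, \eqref{eq:N} gives
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}|\dot y^N|^2\le-Nk_d|\dot y^N|^2+KN^2|\dot y^N|
\]
with $K$ independent of $N$. Hence $|\dot y^N|\le KN/k_d$ on $[0,t_N]$. Define
\[
Z^N=N^{-2}\dot y^N+k_d(J+N^{-1}I)y^N,\qquad r^N=\tanh(Ny^N).
\]
Then, uniformly on $[0,t_N]$,
\begin{equation}\label{eq:Z}
Z^N=k_dJy^N+O(N^{-1}),\qquad \dot Z^N=-(J+N^{-1}I)(k_py^N+J\xi^N)-r^N .
\end{equation}
In particular, $\xi^N$ and $Z^N$ are uniformly bounded and uniformly Lipschitz.

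Shift time so that the interval becomes $[-t_N,0]$, and extend $\xi^N,y^N,Z^N,r^N$ to the left by their initial values. By the Arzel\`a--Ascoli theorem, \eqref{eq:Z} and weak-$*$ compactness, there is a subsequence along which
\begin{itemize}
\item $t_N\to t_*\in[0,\infty]$;
\item $(\xi^N,y^N)$ converges locally uniformly on $(-\infty,0]$ to a Lipschitz pair $(\xi,y)$;
\item $r^N$ converges weakly-$*$ in $L^\infty$ to a function $r$ with $|r_j|\le1$.
\end{itemize}
Wherever $y_j\ne0$, we have $r^N_j\to\operatorname{sign}y_j$ pointwise. Passing to the limit in the integrated equations for $\xi^N$ and $Z^N$, and using $J^2=-I$, shows that $(\xi,y)$ solves \eqref{eq:relay} on $(-t_*,0)$. This solution stays within distance $\delta$ of $\Gamma$, and it starts from $(c_0,0)$ if $t_*<\infty$. By Lemma~\ref{lem:relay}, $(\xi(0),y(0))\in\Gamma$. But its distance from $\Gamma$ is $\delta$. This contradiction proves \eqref{eq:trap}.

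Fix $N$ for which \eqref{eq:trap} holds. Then $\xi^N$ and $y^N$ are bounded on $[0,\infty)$. So is $\dot y^N$, by the estimate above, and so is $\ddot y^N$, by \eqref{eq:N}. Suppose that $y^N(t)\to0$. Then $\dot\xi^N(t)\to0$, and $\dot y^N(t)\to0$ by Barbalat's lemma. Integrating the second equation of \eqref{eq:N} over $[t,t+1]$ gives $\xi^N(t)\to0$. This contradicts \eqref{eq:trap}, because the distance from the origin to $\Gamma$ exceeds $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Write $a=k_p-L_1$. Clearly (a) implies (b).

Assume (b), so that $k_i>0$ and $k_d>L_2$. If (c) fails, there is $\varphi\in[0,\pi/2]$ with
\[
\phi:=\omega_\varphi^2+L_2\omega_\varphi\sin\varphi-a\ge0 .
\]
For $\omega=\omega_\varphi$, $\lambda=L_2e^{-\ii\varphi}$ and $\beta=1$, the real and imaginary parts of $\Delta$ both vanish. The plant \eqref{eq:testplant} then lies in $\F\times\B{sc}$ and is not regulated. Thus (b) implies (c).

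Assume (c). Then $a>0$, and all gains are positive.

\emph{Step 1: choice of the multiplier.}
We find $\mu,\theta>0$ such that
\begin{equation}\label{eq:eps}
\varepsilon_1:=2\mu a-\mu^2-2\theta k_i>0,\qquad\varepsilon_2:=2\theta k_d-\theta^2-2\mu-L_2^2>0 .
\end{equation}
Consider the $C^1$ function
\[
\Xi(\tau)=(k_d-k_i\tau)_+^2+\frac{(a\tau-1)_+^2}{\tau},\qquad\tau>0 .
\]
If $\Xi(\omega^{-2})\le L_2^2$ for some $\omega>0$, there is $\varphi\in[0,\pi/2]$ with $k_d-k_i/\omega^2\le L_2\cos\varphi$ and $a/\omega-\omega\le L_2\sin\varphi$. The first inequality gives $\omega\le\omega_\varphi$. The second then gives $a\le\omega_\varphi^2+L_2\omega_\varphi\sin\varphi$, contrary to (c). Hence $\Xi>L_2^2$ everywhere.

The function $\Xi$ is strictly decreasing near $0$ and tends to infinity with $\tau$, so it has a minimizer $\tau_*>0$. For $\theta=(k_d-k_i\tau_*)_+$ and $\mu=(a-1/\tau_*)_+$, direct substitution gives
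\[
\varepsilon_1=\Xi'(\tau_*)=0,\qquad\varepsilon_1\tau_*+\varepsilon_2=\theta^2+\mu^2\tau_*-L_2^2=\Xi(\tau_*)-L_2^2>0 .
\]
Thus $\varepsilon_2>0$, which forces $\theta>0$. Since $\mu<a$, a small increase of $\mu$ gives \eqref{eq:eps}. Note that then $\mu k_p\ge\mu a>\theta k_i$.

\emph{Step 2: stability.}
Let $G(v)=Bv$ with $B=B^\top\succeq I$. We have $\operatorname{Re}[(\mu-\ii\theta\omega)C]=\mu k_p-\theta k_i+\theta k_d\omega^2>0$. For $\omega>0$, $\phi\ge0$, $|\lambda|\le L_2$ and real $\beta\ge1$, the bound $2|\mu-\ii\theta\omega|L_2\omega\le\mu^2+(\theta^2+L_2^2)\omega^2$ therefore gives
\[
2\operatorname{Re}[(\mu-\ii\theta\omega)\Delta]\ge\varepsilon_1+\varepsilon_2\omega^2>0 .
\]
By Lemma~\ref{lem:lin}, the linearization is asymptotically stable.

For a test function, put $\eta=\mu y+\theta z$. Integration by parts, the convexity of $H$ and the symmetry of $B$ give
\begin{align*}
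\langle\dot z-L_1y,\eta\rangle&=-\mu\|z\|_2^2-\mu L_1\|y\|_2^2,\\
\langle\nabla H(y),\eta\rangle&=\mu\langle\nabla H(y),y\rangle\ge0,\\
\langle Bv,\eta\rangle&=(\mu k_p-\theta k_i)\langle By,y\rangle+\theta k_d\langle Bz,z\rangle
\ge(\mu k_p-\theta k_i)\|y\|_2^2+\theta k_d\|z\|_2^2,\\
2\langle w,\eta\rangle&\le L_2^2\|z\|_2^2+\mu^2\|y\|_2^2+\theta^2\|z\|_2^2 .
\end{align*}
Hence $2\langle d,\eta\rangle\ge\varepsilon_1\|y\|_2^2+\varepsilon_2\|z\|_2^2$. This implies \eqref{eq:apriori}, and Lemma~\ref{lem:cont} yields (a) and the stability assertion.
\end{proof}

\section{Conclusion}

For $n\ge2$ and $L_1,L_2\ge0$, we have determined all scalar PID gains that globally regulate the class $\F$ under four kinds of input uncertainty. For scalar or symmetric input gains the answer is $\Om{sym}$, and linear plants already force it. For nonsymmetric input matrices, and for strongly monotone, globally Lipschitz $C^1$ actuators, the answer is $\Om{mat}$. In that case the linear condition must be supplemented by $k_p^2\ge4k_ik_d$. We have not determined the exact region when the skew part of the input matrix has a prescribed bound, or when the actuator is nonlinear with a symmetric Jacobian. Both problems lie between the two cases solved here.

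\appendix
\section{Technical Lemmas}

In all four lemmas the gains are positive.

\begin{lem}\label{lem:lin}
Suppose that $\Delta\ne0$ whenever $\omega>0$, $\phi\ge0$, $|\lambda|\le L_2$ and $\operatorname{Re}\beta\ge1$. Then \eqref{eq:linear} is asymptotically stable for all $\Phi=\Phi^\top\succeq0$, $\|A\|\le L_2$ and $B^{\sym}\succeq I$. If the hypothesis is assumed only for real $\beta\ge1$, the conclusion holds for all such triples with $B$ symmetric.
\end{lem}

\begin{proof}
Zero is not an eigenvalue, because $k_iB$ is invertible. Suppose that $\ii\omega$ is an eigenvalue, where by conjugation we may take $\omega>0$. It has an eigenvector $(h/(\ii\omega),h,\ii\omega h)$ with $h\in\mathbb C^n$ and $|h|=1$. Multiplying the last equation of \eqref{eq:linear} by the conjugate transpose $h^*$ gives $\Delta=0$ with $\phi=h^*\Phi h$, $\lambda=h^*Ah$ and $\beta=h^*Bh$. These numbers satisfy the stated constraints, and $\beta$ is real if $B$ is symmetric. Hence there are no eigenvalues on the imaginary axis.

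In both cases the set of triples $(\Phi,A,B)$ is convex, so the number of eigenvalues in the right half-plane is constant on it. For $(L_1I,0,bI)$, each coordinate has the characteristic polynomial $s^3+b(k_ds^2+k_ps+k_i)$. This is Hurwitz for large $b$, so that number is zero.
\end{proof}

\begin{lem}\label{lem:cont}
Suppose that the linearization of \eqref{eq:err} at the origin is asymptotically stable and that \eqref{eq:apriori} holds. Then the origin of \eqref{eq:err} is locally exponentially stable and globally asymptotically stable. No global Lipschitz condition on $G$ or $\nabla H$ is needed.
\end{lem}

\begin{proof}
The vector field is $C^1$, so the origin is locally exponentially stable. Its basin of attraction $\mathcal D$ is open and nonempty, and solutions in $\mathcal D$ decay exponentially. Since $\R^{3n}$ is connected, it suffices to show that $\mathcal D$ is closed.

Consider a solution whose initial state lies in $\mathcal D$ and has norm at most $R$. In this proof, $K_R$ denotes constants that depend on $R$ and on the system, but not on the solution. Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $(-\infty,-1]$. Extend the solution to $t<0$ by
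\[
x(t)=\chi(t)\big(x(0)+ty(0)+\tfrac12t^2z(0)\big).
\]
The result is a test function whose residual $d$ is supported in $[-1,0]$ and bounded by $K_R$. By \eqref{eq:apriori}, $Y\le K_R$. Therefore $\sup|y|^2\le2\|y\|_2\|z\|_2\le K_R$, and so $|\nabla H(y)|\le K_R|y|$ along the test function.

Integration by parts gives $\langle\dot z,v\rangle=-k_p\|z\|_2^2$. Pairing \eqref{eq:res} with $v$, we find
\[
\|v\|_2^2\le\langle G(v),v\rangle=k_p\|z\|_2^2+\langle d+w+L_1y-\nabla H(y),v\rangle\le K_R(1+\|v\|_2).
\]
Hence $\|v\|_2\le K_R$. It follows that $\|x\|_2\le K_R$ and $\sup|x|^2\le2\|x\|_2\|y\|_2\le K_R$. As $G$ is locally Lipschitz and $G(0)=0$, we also get $\|G(k_ix+k_py)\|_2\le K_R$. By the monotonicity of $G$,
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}|z|^2\le z^\top\big(d+w+L_1y-\nabla H(y)-G(k_ix+k_py)\big).
\]
Integrating from $-\infty$ gives $\sup|z|\le K_R$. Thus the state $(x,y,z)$ is bounded by $K_R$ in both $L^\infty(0,\infty)$ and $L^2(0,\infty)$.

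Now take a convergent sequence of initial states in $\mathcal D$. By continuous dependence, the solution from the limit state obeys the same uniform bound on its maximal interval, so it exists for all $t\ge0$. By Fatou's lemma it belongs to $L^2(0,\infty)$. It therefore comes arbitrarily close to the origin and enters $\mathcal D$. Hence the limit state belongs to $\mathcal D$.
\end{proof}

\begin{lem}\label{lem:mult}
Suppose that $k_p^2\ge4k_ik_d$. For every test function, the signal $\eta$ in \eqref{eq:eta} satisfies
\[
\langle\nabla H(y),\eta\rangle\ge0,\qquad\langle G(v)-v,\eta\rangle\ge0 .
\]
\end{lem}

\begin{proof}
We have $\ii\omega C=k_d(\ii\omega+\gamma_1)(\ii\omega+\gamma_2)$ with $0<\gamma_1\le\gamma_2$. Put
\[
\gamma(\vartheta)=(\gamma_1^2\cos^2\vartheta+\gamma_2^2\sin^2\vartheta)^{1/2}\in[\gamma_1,\gamma_2].
\]
The elementary integral $\int_0^{\pi/2}(a\cos^2\vartheta+b\sin^2\vartheta)^{-1}\dd\vartheta=\pi/(2\sqrt{ab})$ gives
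\[
\frac{|\omega|}{|C|}=\frac{\omega^2}{k_d\sqrt{(\omega^2+\gamma_1^2)(\omega^2+\gamma_2^2)}}
=\frac2{\pi k_d}\int_0^{\pi/2}\frac{\omega^2}{\omega^2+\gamma(\vartheta)^2}\dd\vartheta .
\]
By the theorems of Plancherel and Fubini, it is enough to prove both inequalities with $\eta$ replaced by $\eta_\gamma$, where
\[
\hat\eta_\gamma=\frac{\omega^2}{\omega^2+\gamma^2}\,\hat v,\qquad\gamma\in[\gamma_1,\gamma_2].
\]
Define the operators
\[
(E^\pm h)(t)=\int_0^\infty\gamma e^{-\gamma s}\big(h(t)-h(t\mp s)\big)\dd s,
\]
whose symbols are $(\omega^2\pm\ii\gamma\omega)/(\omega^2+\gamma^2)$. Let $\kappa=k_d\gamma+k_i/\gamma$. Comparing symbols, with $\hat v=C\hat y$, gives two representations of the same signal:
\begin{align}
\eta_\gamma&=\tfrac12(E^++E^-)v,\label{eq:rep1}\\
\eta_\gamma&=k_dz+\tfrac12(k_p-\kappa)E^+y+\tfrac12(k_p+\kappa)E^-y .\label{eq:rep2}
\end{align}
The coefficients in \eqref{eq:rep2} are nonnegative, because $\gamma(k_p-\kappa)=k_d(\gamma-\gamma_1)(\gamma_2-\gamma)\ge0$.

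For every $s\in\R$, the convexity of $H$ gives
\[
\int_\R\nabla H(y(t))^\top\big(y(t)-y(t+s)\big)\dd t\ge\int_\R\big(H(y(t))-H(y(t+s))\big)\dd t=0 .
\]
Hence $\langle\nabla H(y),E^\pm y\rangle\ge0$. Since $\langle\nabla H(y),z\rangle=0$, the first inequality follows from \eqref{eq:rep2}.

The map $G_0(v)=G(v)-v$ is monotone by \eqref{eq:props}. A shift of the integration variable gives
\begin{multline*}
\int_\R G_0(v(t))^\top\big(2v(t)-v(t+s)-v(t-s)\big)\dd t\\
=\int_\R\big(G_0(v(t))-G_0(v(t+s))\big)^\top\big(v(t)-v(t+s)\big)\dd t\ge0 .
\end{multline*}
The second inequality now follows from \eqref{eq:rep1}.
\end{proof}

\begin{lem}\label{lem:relay}
Suppose that $k_p^2<4k_ik_d$, and let $q$ and $c_0$ be as in Proposition~\ref{prop:gap}. There are a closed curve $\Gamma\subset\R^4$ through $(c_0,0)$ and a number $0<\delta<\operatorname{dist}(0,\Gamma)$ with the following property. Let $(\xi,y)$ be a solution of \eqref{eq:relay} whose distance from $\Gamma$ never exceeds $\delta$. Suppose that it is defined on $(-\infty,0]$, or that it is defined on $[-t_*,0]$ and starts from $(c_0,0)$. Then $(\xi(0),y(0))\in\Gamma$.
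\end{lem}

\begin{proof}
\emph{Step 1: the curve.}
Put $\alpha=k_p/(2k_d)$, $\nu=\sqrt{4k_ik_d-k_p^2}/(2k_d)$ and $T=\pi/\nu$, so that $q=e^{-\alpha T}\in(0,1)$. On an interval where $r$ equals a constant vector $s$, system \eqref{eq:relay} is linear and implies
\begin{equation}\label{eq:osc}
k_d\ddot y+k_p\dot y+k_iy=0 .
\end{equation}
The solution of this linear system starting from $(\xi^0,0)$ is
\begin{equation}\label{eq:arc}
\xi(t)=s+e^{-\alpha t}\Big(\cos\nu t+\frac\alpha\nu\sin\nu t\Big)(\xi^0-s),\qquad
y(t)=\frac{e^{-\alpha t}\sin\nu t}{k_d\nu}\,J(s-\xi^0).
\end{equation}
At time $T$ it reaches $(s-q(\xi^0-s),0)$. When $s$ is a vertex of the square $[-1,1]^2$, this is the contracted reflection that defines the dissipative outer billiard.

For $m\in\mathbb Z$, let $s_m=(-J)^m(1,1)^\top$ and $c_m=(-J)^mc_0$. Both sequences have period four. From $s_0-c_0=\frac2{1+q^2}(1,-q)^\top$ we obtain
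\begin{equation}\label{eq:cycle}
s_m-q(c_m-s_m)=c_{m+1},\qquad J(s_m-c_m)=\frac2{1+q^2}(-J)^m(q,1)^\top .
\end{equation}
The last vector lies in the open quadrant containing $s_m$. Let $\Gamma$ be the union of the four arcs \eqref{eq:arc} with $(s,\xi^0)=(s_m,c_m)$ and $0\le t\le T$. By \eqref{eq:cycle}, $\Gamma$ is a closed curve, and its only points with $y_1y_2=0$ are the four points $(c_m,0)$.

Choose a bounded open disc $D_0$ centred at $c_0$ and contained in $\{|\xi_1|<1,\ \xi_2>1\}$. Put $D_m=(-J)^mD_0$ and $D=\bigcup_mD_m$. The four discs are disjoint, $0\notin D$, and no point of $D$ has a coordinate of modulus one. The closed set $\{y_1y_2=0,\ \xi\notin D\}$ contains the origin and is disjoint from the compact set $\Gamma$. Let $\delta>0$ be smaller than the distance between these two sets. Along any solution as in the statement, we then have
\begin{equation}\label{eq:axis}
y_1y_2=0\quad\Longrightarrow\quad\xi\in D .
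\end{equation}

\emph{Step 2: the two coordinates of $y$ vanish together.}
Consider the bounded Lipschitz function
\[
\ell=|y_1|+|y_2|-\xi^\top y .
\]
Almost everywhere, $\ell=(r-\xi)^\top y$. Also $\frac{\mathrm d}{\mathrm dt}|y_j|=r_j\dot y_j$ almost everywhere, since both sides vanish almost everywhere on $\{y_j=0\}$. As $J$ is skew,
\[
\dot\ell=(r-\xi)^\top\dot y+k_i(Jy)^\top y=-\frac{k_p}{k_d}\,\ell .
\]
Either $\ell$ is bounded on $(-\infty,0]$ or it vanishes at the initial time. In both cases $\ell\equiv0$. If exactly one coordinate $y_j$ were nonzero, then $\ell=0$ would give $|\xi_j|=1$, contrary to \eqref{eq:axis}. So at each time, either $y$ lies in an open quadrant, or $y=0$ and $\xi\in D$.

On an interval without zeros of $y$, the vector $r$ is therefore a constant vertex of the square, and \eqref{eq:osc} holds. Every scalar solution of \eqref{eq:osc} has a zero in each closed interval of length $T$. Hence every such interval in the domain contains a zero of $y$.

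\emph{Step 3: passage from one zero to the next.}
Let $y(t_0)=0$ with $t_0<0$, and let $\xi(t_0)\in D_m$. System \eqref{eq:relay} is invariant under $(\xi,y,r)\mapsto(J\xi,Jy,Jr)$, so we first take $m=0$. For almost all $t$ near $t_0$,
\[
k_d\dot y_1=-k_py_1+\xi_2-r_2\ge-k_py_1+\xi_2-1>0 .
\]
Thus $y\ne0$ just after $t_0$. Until the next zero, the solution is an arc \eqref{eq:arc} with $\xi^0=\xi(t_0)$, where $s=r$ is the vector of signs of
\[
J(r-\xi^0)=(\xi^0_2-r_2,\ r_1-\xi^0_1)^\top .
\]
Since $\xi_2^0>1$, we get $r_1=1$. Since $\xi_1^0<1$, we then get $r_2=1$. So $s=s_0$, and for general $m$ we have $s=s_m$. The solution follows this arc up to time $\min\{t_0+T,0\}$. If $t_0+T\le0$, then $t_0+T$ is the next zero, and \eqref{eq:cycle} gives
\begin{equation}\label{eq:contract}
\xi(t_0+T)-c_{m+1}=-q\big(\xi(t_0)-c_m\big).
\end{equation}
In particular $\xi(t_0+T)\in D_{m+1}$.

\emph{Step 4: conclusion.}
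If the solution starts from $(c_0,0)$, Step~3 shows that it follows $\Gamma$. Suppose instead that it is defined on $(-\infty,0]$. Let $t_0$ be the last zero of $y$, with $\xi(t_0)\in D_m$. By Steps~2 and~3, the zeros of $y$ are exactly the times $t_0-lT$, $l=0,1,2,\dots$. Applying \eqref{eq:contract} $l$ times shows that $|\xi(t_0)-c_m|$ is at most $q^l$ times the radius of $D_0$. As $l$ is arbitrary, $\xi(t_0)=c_m$. Hence the solution lies on $\Gamma$ throughout $[t_0,0]$.
\end{proof}

\end{document}
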